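# A Short Proof of Valid Inference on Local Interactions in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canen, Schwartz and Song derive best responses in a network game with belief projection, and use them for inference when only part of the game is sampled. We give a short, self-contained proof of their best response formula and of their main inference theorem. The latter is false as printed and needs two corrections, each of which we justify by a counterexample. The covariance estimator must include linked agents who have no common neighbor, and unsampled agents must not be linked to too much of the sample. We prove the corrected theorem under the original independence, boundedness and nondegeneracy assumptions, together with a condition on unsampled agents that is weaker than the one implicit in the original proof. The argument treats the covariance estimator as a single sparse quadratic form and needs no auxiliary lemmas.

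**Key words.** Games on Networks; Belief Projection; Partial Observation; Quadratic Forms

**JEL Classification:** C12, C21, C31

## 1. Introduction

When agents see the types of their neighbors, a shock to one of them moves the actions of several. The resulting dependence has to be accounted for in inference, even if the agent who received the shock is missing from the data. Canen, Schwartz and Song (2020), henceforth CSS, propose a model in which this can be done explicitly. Their Theorem 2.1 expresses each action as a linear function of nearby types. Their main inference result, Theorem 3.2, gives a chi-squared limit for a test of the interaction parameter and a normal limit for an estimator of the other payoff parameters. (Numbering, and all remarks on the text of CSS, refer to the arXiv version whose Supplemental Note has Appendices A–I.)

The contribution of this paper is a short proof of these results. It has three features.

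First, the covariance estimator is handled in one piece. It is a sparse quadratic form in the residuals, and it is exactly unbiased when evaluated at the true errors. Its consistency then follows from one count of overlapping neighborhoods. The original proof passes through six lemmas (D.3–D.8). They involve a Berry–Esseen bound, auxiliary regressors, four separate estimates for sums of squares and cross products, and a further analysis of second-step residuals. We need none of these.

Second, all the bounds on the best response weights come from the fact that no agent is her own neighbor. This replaces Lemma B.1 of CSS.

Third, the proof shows what the theorem requires. The printed statement of Theorem 3.2 is false for two separate reasons. The printed covariance estimator omits some correlated pairs, and the printed degree bound does not restrict agents outside the sample. We restore the missing pairs, and we replace a bound on unsampled agents that the original proof uses tacitly by a weaker, explicit one. We then obtain both limits for every fixed interaction parameter in $(-1,1)$, without assuming that it is identified. Under the same assumptions, the printed estimator is covered whenever it is consistent.

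Several ingredients come from earlier work. The coefficient equations for best responses, the covariance formula for the errors, and the regrouping of sample moments by independent shocks are due to CSS. Linear and quadratic forms in independent innovations are standard tools in spatial econometrics (Kelejian and Prucha, 1999, 2001), and counting dependent terms is the usual way to bound a variance under local dependence. Our last step is the algebra of Hansen (1982), applied along subsequences as in Andrews, Cheng and Guggenberger (2020).

General limit theorems for network data are given by Kojevnikov, Marmer and Song (2021), who also discuss hubs as common shocks, and by Jiang, Wang, Wu and Xu (2025). Our condition on unsampled agents is a counting version of condition (3.4) in the latter paper, with $p=4$. These theories are much heavier than the present problem requires, and we do not use them. We know of no earlier proof for the CSS procedure other than the original one.

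The rest of the paper proceeds as follows. Section 2 presents the game and its best responses. Section 3 states the inference theorem and explains the corrections. Section 4 concludes. Complete proofs are in the Supplemental Note after the references.

## 2. Strategic Interactions under Belief Projection

### 2.1. The Game

A finite set $N$ of players is connected by an undirected payoff graph without loops. Let $N_i$ be the set of neighbors of $i$, and put $n_i=|N_i|$ and $\overline N_i=N_i\cup\{i\}$. Player $i$ has a sharable type $\tau_i$ and a private type $\eta_i$. She chooses $y_i\in\mathbf R$ and receives
$$
y_i(\tau_i+\beta_0\overline y_i+\eta_i)-\tfrac12y_i^2,
$$
where $\overline y_i$ is the average action in $N_i$, or zero if $n_i=0$. The following assumption collects the hypotheses of Theorem 2.1 of CSS.

**Assumption 2.1.** (i) $|\beta_0|<1$.

(ii) The information $\mathcal I_i$ of player $i$ includes $\eta_i$, the payoff subgraph on the players within distance two of her, and their sharable types.

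(iii) $\mathbf E[\eta_k\mid\mathcal I_i]=0$ for $k\ne i$.

### 2.2. Belief Projection and Best Responses

**Definition 2.1.** A player with strategy $s_i=\sum_jw_{ij}\tau_j+\eta_i$ *projects her beliefs* if she attributes to each $k\in N_i$ the strategy
$$
w_{ii}\tau_k+w_{ik}\tau_i+\sum_{j\in N_k\setminus\{i\}}w_{ij}\tau_j+\eta_k. \tag{2.1}
$$
The strategy $s_i$ is a *best response under belief projection* if it is optimal against (2.1) for all values of the types.

These are conditions (BP-a) and (BP-b) of CSS. We place no sign restriction on the weights, since their own formula gives negative weights when $\beta_0<0$.

For $n_i\ge1$ and $j\ne i$, define
$$
c_{ij}=\frac{|N_i\cap N_j|}{n_i},\qquad \lambda_{ij}=\frac1{1-\beta_0c_{ij}},\qquad \overline\lambda_i=\frac1{n_i}\sum_{j\in N_i}\lambda_{ij}.
$$
Put $p_{ij}=\lambda_{ij}/n_i$ if $j\in N_i$, and $p_{ij}=0$ otherwise.

**Theorem 2.1** (CSS, Theorem 2.1). *Suppose that Assumption 2.1 holds. Then each player has a unique best response under belief projection. Its weights are*
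$$
w_{ii}=1+\frac{\beta_0^2\overline\lambda_i}{n_i-\beta_0^2\overline\lambda_i},\qquad w_{ij}=\beta_0p_{ij}w_{ii}\quad(j\ne i),
$$
*with $w_{ii}=1$ if $n_i=0$. Moreover, $0\le p_{ij}\le1$ and $1\le w_{ii}\le(1-\beta_0^2)^{-1}$.*

## 3. Econometric Inference

### 3.1. General Overview

**3.1.1. Data and moments.** Let $\tau_i=X_i'\rho_0+\varepsilon_i$ with $\rho_0\in\mathbf R^d$. By Theorem 2.1, the actions are
$$
Y_i=Z_i'\rho_0+v_i,\qquad Z_i=\sum_{k\in\overline N_i}w_{ik}X_k,\qquad v_i=\sum_{k\in\overline N_i}w_{ik}\varepsilon_k+\eta_i. \tag{3.1}
$$
The econometrician has a sample $N^*\subset N$ of nonrandom size $n$ (written $n^*$ in CSS), with enough neighborhood data to compute the statistics below. The game may change as $n\to\infty$, while $\beta_0$ and the dimensions stay fixed.

Let $\mathcal F$ be generated by the covariates, the payoff and information graphs, and any common shocks. The instruments $\varphi_i\in\mathbf R^M$, $M>d$, are $\mathcal F$-measurable and may depend on $\beta_0$.

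**Assumption 3.1.** Conditionally on $\mathcal F$, the shocks $\varepsilon_k,\eta_k$, $k\in N$, are mutually independent, have mean zero, and are jointly independent of $N^*$. The $\varepsilon_k$ have a common conditional law, with variance $\sigma_\varepsilon^2$. The $\eta_k$ also have a common conditional law.

This is Assumption 3.1 and Condition A of CSS. It remains true when $N^*$ is adjoined to $\mathcal F$, which we do from now on. In the rest of this section and in Appendices B and C, the indices $i,j$ run over $N^*$ and $k$ runs over $N$. Define
$$
S_{\varphi\varphi}=\frac1n\sum_i\varphi_i\varphi_i',\qquad \tilde\varphi_i=S_{\varphi\varphi}^{-1/2}\varphi_i,\qquad S=\frac1n\sum_iZ_i\tilde\varphi_i',\qquad S_y=\frac1n\sum_i\tilde\varphi_iY_i,
$$
$$
g=\frac1{\sqrt n}\sum_i\tilde\varphi_iv_i=\sqrt n\,(S_y-S'\rho_0),\qquad \Lambda=\mathbf E[gg'\mid\mathcal F].
$$

**3.1.2. Estimation of the covariance matrix.** Let $L$ be the set of ordered pairs of linked sampled agents. For $i\ne j$, put
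$$
q_{ij}=w_{ii}w_{jj}\Big(p_{ij}+p_{ji}+\beta_0\sum_kp_{ik}p_{jk}\Big),\qquad K=\frac1n\sum_{i\ne j}q_{ij}\tilde\varphi_i\tilde\varphi_j'.
$$
For $u\in\mathbf R^{N^*}$, define the matrix-valued quadratic form
$$
Q(u)=\frac1n\sum_iu_i^2\tilde\varphi_i\tilde\varphi_i'+\frac{\sum_{(i,j)\in L}u_iu_j}{\sum_{(i,j)\in L}q_{ij}}\,K. \tag{3.2}
$$
The estimator of $\Lambda$ is $\hat\Lambda=Q(\tilde v)$, where $\tilde v_i=Y_i-Z_i'(SS')^{-1}SS_y$ are the first-step residuals.

The estimator printed in CSS, which we call $\hat\Lambda^\circ$, differs in one respect. It replaces $K$ by the sum $K^\circ$ over only those pairs with $N_i\cap N_j\ne\varnothing$. If that restriction is read as $\overline N_i\cap\overline N_j\ne\varnothing$, the two estimators coincide.

**3.1.3. The statistics.** Let
$$
\hat V=(S\hat\Lambda^{-1}S')^{-1},\qquad \hat\rho=\hat VS\hat\Lambda^{-1}S_y,\qquad T(\beta_0)=n(S_y-S'\hat\rho)'\hat\Lambda^{-1}(S_y-S'\hat\rho).
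$$
They may be defined arbitrarily when $\hat\Lambda$ is not positive definite.

### 3.2. Asymptotic Theory

**Assumption 3.2.** There are constants $c,C>0$ such that the following hold almost surely for all $n$.

(i) The matrices $S_{\varphi\varphi}$, $SS'$, $\Lambda$ and $S\Lambda^{-1}S'$ have smallest eigenvalue at least $c$, and $\sum_{(i,j)\in L}p_{ij}\ge cn$.

(ii) For $i\in N^*$ and $k\in\overline N_i$, the quantities $\|\tilde\varphi_i\|$, $\|X_k\|$ and $\mathbf E[\varepsilon_k^4+\eta_k^4\mid\mathcal F]$ are at most $C$.

(iii) $n_i\le C$ for $i\in N^*$.

These are Assumptions 3.3–3.5 of CSS, without their requirement that $\eta_i$ have positive variance. Like CSS, we do not use their local identification assumption.

The shocks of agent $k$ enter at most $m_k=|\overline N_k\cap N^*|$ sampled actions. Our last assumption restricts these numbers.

**Assumption 3.3.** $r_n\equiv n^{-2}\sum_km_k^4\to_P0$.

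**Theorem 3.1** (CSS, Theorem 3.2, corrected). *Suppose that Assumptions 2.1 and 3.1–3.3 hold. Then, as $n\to\infty$,*
$$
T(\beta_0)\to_d\chi^2_{M-d}\qquad\text{and}\qquad \hat V^{-1/2}\sqrt n\,(\hat\rho-\rho_0)\to_dN(0,I_d).
$$
*The same holds with $\hat\Lambda^\circ$ in place of $\hat\Lambda$, provided that $B\equiv\beta_0\sigma_\varepsilon^2(K-K^\circ)\to_P0$.*

The proof shows that $\hat\Lambda^\circ=\Lambda-B+o_P(1)$. The proviso therefore says exactly that the printed estimator is consistent. It holds, for example, if every link between sampled agents lies in a triangle.

### 3.3. The Two Corrections

Assumption 3.3 follows from Assumption 3.2(iii) whenever $\max_km_k=o(n^{1/3})$. In particular, it is automatic if the whole game is observed, if all degrees in the population are bounded, or if the sampled neighborhoods are disjoint.

It is also weaker than what the original proof uses. The third-moment bound in the proof of Lemma D.4 of CSS treats $n^{-1}\sum_km_k^3$ as bounded, which a degree bound on sampled agents does not ensure. If this quantity is bounded, then
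$$
r_n\le n^{-2}\Big(\sum_km_k^3\Big)^{4/3}=O(n^{-2/3}).
$$

The next result shows that neither correction can be dropped, and that Assumption 3.3 cannot be relaxed to $r_n=O(1)$.

**Theorem 3.2.** *There are two sequences of games and samples that satisfy Assumptions 2.1, 3.1 and 3.2, with $M-d=1$ and shocks of unit variance, and have the following properties.*

*(i) In the first, $N^*=N$ and all degrees equal one, but the statistic $T(\beta_0)$ computed from $\hat\Lambda^\circ$ converges in distribution to $\frac{45}{29}\chi_1^2$.*

*(ii) In the second, $r_n\to1$ and $\hat\Lambda-\Lambda\to_P0$, but the statistic $T(\beta_0)$ computed from $\hat\Lambda$ has a limit law other than $\chi_1^2$.*

## 4. Conclusion

The CSS procedure is built from one linear form and one quadratic form in the errors. Under their regularity assumptions, both are controlled by the numbers $m_k$ of sampled agents that each shock reaches. Once the covariance estimator includes all correlated pairs, the single condition $\sum_km_k^4=o_P(n^2)$ gives both its consistency and the two limit laws.

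## References

Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020): "Generic Results for Establishing the Asymptotic Size of Confidence Sets and Tests," *Journal of Econometrics*, 218, 496–531.

Billingsley, P. (1995): *Probability and Measure*, 3rd ed. Wiley.

Canen, N., J. Schwartz, and K. Song (2020): "Estimating Local Interactions Among Many Agents Who Observe Their Neighbors," *Quantitative Economics*, 11, 917–956; arXiv:1704.02999.

Hansen, L. P. (1982): "Large Sample Properties of Generalized Method of Moments Estimators," *Econometrica*, 50, 1029–1054.

Jiang, W., Y. Wang, Z. Wu, and X. Xu (2025): "Limit Theorems for Network Data without Metric Structure," arXiv:2511.17928.

Kelejian, H. H., and I. R. Prucha (1999): "A Generalized Moments Estimator for the Autoregressive Parameter in a Spatial Model," *International Economic Review*, 40, 509–533.

Kelejian, H. H., and I. R. Prucha (2001): "On the Asymptotic Distribution of the Moran I Test Statistic with Applications," *Journal of Econometrics*, 104, 219–257.

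Kojevnikov, D., V. Marmer, and K. Song (2021): "Limit Theorems for Network Dependent Random Variables," *Journal of Econometrics*, 222, 882–908.

---

# Supplemental Note

Appendices A and B prove Theorems 2.1 and 3.1. Appendix C contains the counterexamples, on which those proofs do not depend.

Besides the Cramér–Wold device and the continuous mapping theorem, we quote only Lyapunov's theorem (Billingsley, 1995, Theorem 27.3): if, for each $n$, the variables $\xi_k$ are independent and centered with $\sum_k\mathbf E\xi_k^2=1$, and if $\sum_k\mathbf E\xi_k^4\to0$, then $\sum_k\xi_k\to_dN(0,1)$.

## Appendix A. Best Responses

**Proof of Theorem 2.1:** The optimal action is $\tau_i+\eta_i+\beta_0\mathbf E[\overline y_i\mid\mathcal I_i]$, which settles the case $n_i=0$. Otherwise, average (2.1) over $k\in N_i$ and compare coefficients. The strategy $s_i$ is a best response if and only if
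$$
w_{ij}=\beta_0c_{ij}w_{ij}+\frac{\beta_0}{n_i}1\{j\in N_i\}w_{ii}\quad(j\ne i),\qquad w_{ii}=1+\frac{\beta_0}{n_i}\sum_{j\in N_i}w_{ij}.
$$
The first equation says that $w_{ij}=\beta_0p_{ij}w_{ii}$. The second then says that $w_{ii}(1-\beta_0^2\overline\lambda_i/n_i)=1$.

A neighbor $j$ of $i$ does not belong to $N_j$, so $1-\beta_0c_{ij}\ge1-c_{ij}\ge1/n_i$. Thus the numbers $p_{ij}$, $j\in N_i$, lie in $(0,1]$, and so does their average $\overline\lambda_i/n_i$. Existence, uniqueness, the formula and the bounds follow. ∎

## Appendix B. Asymptotic Validity

**Proof of Theorem 3.1:** We may assume that the *design* (graph, sample, covariates, instruments and shock laws) is nonrandom and that $r_n\to0$. Indeed, choose constants $\overline r_n\to0$ with $P\{r_n>\overline r_n\}\to0$. Convergence along every sequence of designs satisfying Assumptions 3.1–3.2 and $r_n\le\overline r_n$ means that the distribution functions converge at each point uniformly over such designs. We can then integrate over $\mathcal F$.

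Below, $\|\cdot\|$ is the Frobenius norm, and $C$ denotes constants depending only on $\beta_0$, $M$ and the constants in Assumption 3.2.

*Step 1: Counting overlaps.* Put $\kappa=n^{-1}\sum_km_k^2$. Since $m_k\le n$ and $\sum_km_k=\sum_i|\overline N_i|\in[n,Cn]$, we have $1\le\kappa\le Cn$. Hölder's inequality gives
$$
\kappa^3/n\le n^{-4}\Big(\sum_km_k\Big)^2\sum_km_k^4\le Cr_n\to0. \tag{B.1}
$$
Say that $i$ and $j$ *overlap* if $\overline N_i\cap\overline N_j\ne\varnothing$. Each $k$ lies in this intersection for $m_k^2$ ordered pairs, so at most $n\kappa$ ordered pairs overlap.

By Theorem 2.1 and Assumption 3.2, the quantities $\|Z_i\|$, $\mathbf Ev_i^4$ and $|q_{ij}|$ are at most $C$. Both $q_{ij}$ and $\mathbf Ev_iv_j$ vanish unless $i$ and $j$ overlap. Hence
$$
\|K\|\le C\kappa,\qquad \mathbf E\|g\|^2\le C\kappa. \tag{B.2}
$$

*Step 2: The quadratic form.* For $i\ne j$, (3.1) gives $\mathbf Ev_iv_j=\sigma_\varepsilon^2\sum_kw_{ik}w_{jk}=\beta_0\sigma_\varepsilon^2q_{ij}$. Substituting in (3.2) yields
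$$
\mathbf EQ(v)=\frac1n\sum_i\mathbf Ev_i^2\,\tilde\varphi_i\tilde\varphi_i'+\beta_0\sigma_\varepsilon^2K=\Lambda.
$$
The denominator in (3.2) is at least $n/C$, by Assumption 3.2(i) and the inequality $q_{ij}\ge(1-|\beta_0|)(p_{ij}+p_{ji})$ for $(i,j)\in L$. Since $w_{ii}w_{jj}\ge1$, this inequality is clear for $\beta_0\ge0$. For $\beta_0<0$, every $\lambda_{ik}$ lies in $[1/2,1]$, and the inequality follows from
$$
\sum_kp_{ik}p_{jk}\le\frac{|N_i\cap N_j|}{n_in_j}\le\frac1{2n_i}+\frac1{2n_j}\le p_{ij}+p_{ji}.
$$
By (B.2), we can therefore write
$$
Q(u)=\frac1n\sum_{i=j\text{ or }(i,j)\in L}H_{ij}u_iu_j,\qquad \|H_{ij}\|\le C\kappa,
$$
where the $H_{ij}$ are nonrandom and each agent occurs in at most $C$ terms.

Two of the products $v_iv_j$ in $Q(v)$ are independent unless an index of one overlaps an index of the other. So at most $Cn\kappa$ of their covariances are nonzero, and each is bounded by $C$. Thus
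$$
\mathbf E\|Q(v)-\Lambda\|^2\le C\kappa^3/n.
$$
Next, $\tilde v_i-v_i=-Z_i'(SS')^{-1}Sg/\sqrt n$ has second moment at most $C\kappa/n$ by (B.2). Applying Cauchy–Schwarz to $(\tilde v_i-v_i)\tilde v_j+v_i(\tilde v_j-v_j)$ gives $\mathbf E|\tilde v_i\tilde v_j-v_iv_j|\le C\sqrt{\kappa/n}$. Summing over the at most $Cn$ terms gives $\mathbf E\|Q(\tilde v)-Q(v)\|\le C\kappa\sqrt{\kappa/n}$. Altogether,
$$
\mathbf E\|\hat\Lambda-\Lambda\|\le C\sqrt{\kappa^3/n}. \tag{B.3}
$$
By (B.1) and the eigenvalue bound on $\Lambda$, we obtain $J\equiv\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}\to_PI_M$.

*Step 3: The linear form.* Put $U=\Lambda^{-1/2}g$ and fix a unit vector $b$. Then $b'U$ has variance one and is the sum of the independent centered variables
$$
\xi_k=\frac1{\sqrt n}\sum_{i\in\overline N_k\cap N^*}b'\Lambda^{-1/2}\tilde\varphi_i\,\big(w_{ik}\varepsilon_k+1\{i=k\}\eta_k\big).
$$
The sum defining $\xi_k$ has $m_k$ terms with bounded fourth moments, so $\sum_k\mathbf E\xi_k^4\le Cr_n\to0$. Lyapunov's theorem and the Cramér–Wold device give $U\to_d\zeta\sim N(0,I_M)$.

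*Step 4: The statistics.* Put $D=\Lambda^{-1/2}S'$ and $R=\hat V^{-1/2}\sqrt n(\hat\rho-\rho_0)$. With probability tending to one, $J$ is positive definite, and the definitions give
$$
R=(D'J^{-1}D)^{-1/2}D'J^{-1}U,\qquad T(\beta_0)=U'J^{-1}U-\|R\|^2.
$$
The matrices $D$ are bounded and satisfy $D'D\ge cI_d$. Every subsequence therefore has a further subsequence along which $D$ tends to some $D_0$ of rank $d$. The matrix $A=D_0(D_0'D_0)^{-1/2}$ has $d$ orthonormal columns. Along that subsequence, continuous mapping gives
$$
R\to_dA'\zeta\sim N(0,I_d),\qquad T(\beta_0)\to_d\|\zeta\|^2-\|A'\zeta\|^2\sim\chi^2_{M-d}.
$$
These laws do not depend on the subsequence, which proves both limits.

Finally, $K^\circ$ also satisfies (B.2), and using it changes the mean of $Q(v)$ to $\Lambda-B$. Step 2 then gives
$$
\mathbf E\|\hat\Lambda^\circ-(\Lambda-B)\|\le C\sqrt{\kappa^3/n}. \tag{B.4}
$$
The last assertion of the theorem follows in the same way, with $r_n+\|B\|$ in place of $r_n$ in the initial reduction. ∎

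## Appendix C. Counterexamples

**Proof of Theorem 3.2:** Let $n=4\ell^2$, and let the sample consist of $n/2$ disjoint linked pairs. Put $t_i=1$ on half of the pairs and $t_i=-1$ on the others. Take $\beta_0=1/2$, $X_k=1$ and $\varphi_i=\tilde\varphi_i=(1,t_i)'$. Let all shocks be independent and uniform on $\{-1,1\}$, and let each player observe all sharable types.

In both examples we will have $Z_i=2$ for every sampled $i$, so that $S=(2,0)$. For positive definite $\hat\Lambda$, it follows that
$$
T(\beta_0)=\min_{a\in\mathbf R}\,(g-ae_1)'\hat\Lambda^{-1}(g-ae_1)=g_2^2/\hat\Lambda_{22},\qquad e_1=(1,0)',
$$
and likewise for $\hat\Lambda^\circ$. In both examples $\Lambda$ will be bounded, and $\Lambda\ge I_2$ because of the private shocks. Assumptions 2.1, 3.1 and 3.2 are then immediate. Note also that (B.3) and (B.4) were derived without Assumption 3.3.

(i) Take $N=N^*$. For partners $i,j$, Theorem 2.1 gives $w_{ii}=4/3$ and $w_{ij}=2/3$. Hence
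$$
\mathbf Ev_i^2=\tfrac{29}9,\qquad \mathbf Ev_iv_j=\tfrac{16}9,\qquad \Lambda=5I_2,
$$
and $g\to_dN(0,5I_2)$. No two agents have a common neighbor, so $K^\circ=0$, and (B.4) gives $\hat\Lambda^\circ\to_P\frac{29}9I_2$. Therefore $g_2^2/\hat\Lambda^\circ_{22}\to_d\frac{45}{29}\chi^2_1$.

(ii) Add one unsampled agent $h$, linked to both members of $\ell$ pairs with $t_i=1$. For partners $i,j$ in such a pair, $c_{ij}=c_{ih}=1/2$, so $w_{ii}=6/5$ and $w_{ij}=w_{ih}=2/5$.

Now $m_h=\sqrt n$ and every other $m_k$ equals 2. Thus $r_n=1+16/n$ and $\kappa=5$, and $\hat\Lambda-\Lambda\to_P0$ by (B.3).

The variable $g_2-\frac25\varepsilon_h$ is independent of $\varepsilon_h$. It is a normalized sum of bounded independent contributions from the pairs, all but $\ell$ of which are as in (i), so it converges in distribution to $N(0,5)$. Consequently
$$
T(\beta_0)\to_dW^2,\qquad W=\frac{\sqrt5\,\zeta_0+\frac25\varepsilon_h}{\sqrt{5+4/25}},
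$$
where $\zeta_0$ is standard normal and independent of $\varepsilon_h$. The variable $W$ has variance one and a negative fourth cumulant. Hence $\mathbf EW^4<3$, and $W^2$ is not distributed as $\chi^2_1$. ∎
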